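# Searching One Poisson Process in Many Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Poisson rejection sampling (GPRS) simulates a channel by finding the first arrival of a shared Poisson process under a graph. For unimodal one-dimensional problems this takes time linear in the mutual information $I$, because the process can be generated along a tree suited to the search. We ask whether one process can be suited to several searches at once. For a planar Gaussian observed along one of $k\ge2$ directions, we show that the best implementation of GPRS reads
$$2^{(1/2-1/k)\,I}$$
bits of shared randomness, up to a factor polynomial in $I$. Thus two directions are cheap, and three are exponentially expensive. The upper bound comes from a new way of generating the process. The lower bound is unconditional, covers every way of generating it, and also applies to A\* coding. When the direction is uniformly random the exponent is $1/2$, and no exact sampler that selects from i.i.d. proposals with a near-optimal index does better.

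## 1 Introduction

A Poisson process need not have a preferred direction, but a program that generates one usually does. This matters for *one-shot channel simulation*, in which Alice observes $\mathbf y$ and sends Bob a short message from which he produces a sample $\mathbf x\sim P_{\mathbf x\mid\mathbf y}$. In GPRS (Flamich, 2023), they share a Poisson process and the message identifies one of its arrivals. Exhaustive search examines at least $2^I$ arrivals on average, where $I=I[\mathbf x;\mathbf y]$.

For unimodal problems on the line, branch-and-bound GPRS finds *the same arrival* in $\mathcal O(I)$ steps by generating the process along a space partitioning tree. Appendix D of Flamich's paper also views one process through two different trees, and converts between them. It does not ask what it costs for one process to serve several trees.

For a concrete instance, let $\mathbf x$ be a standard Gaussian in the plane, and let Alice hold a noisy measurement of one projection of it. If the direction is known in advance, the problem is one-dimensional and unimodal. Suppose instead that it is one of $k$ directions, and that the process must be fixed before Alice learns which. **How cheaply can one Poisson process be searched in $k$ directions?** The answer is $2^{\alpha I}$, with the following exponents.

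| Directions | 2 | 3 | 4 | $k$ | all |
|---|---|---|---|---|---|
| $\alpha$ | $0$ | $1/6$ | $1/4$ | $1/2-1/k$ | $1/2$ |

Using a single process is part of the definition of GPRS and A\* coding. It is also essential whenever different targets must select the same point, as in the Poisson matching lemma (Li and Anantharam, 2021). For plain compression with finite $k$, one could instead give each direction its own process and send $\log_2k$ more bits. Our last result shows that this remedy fails when all directions occur.

We prove three things.

- We construct a Poisson process that can be searched with exponent $1/2-1/k$ along any $k$ prescribed directions. The resulting protocol has codelength $I+\log_2(I+1)+\mathcal O(1)$.
- No implementation of GPRS or A\* coding has a smaller exponent, even with unlimited computation and communication.
- For a uniformly random direction, the exponent $1/2$ is optimal among all exact selection rules with a near-optimal index.

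## 2 Background

### 2.1 Greedy Poisson Rejection Sampling

Throughout, $P$ is the standard Gaussian on $\mathbb R^2$, and $\Pi=\{(T_n,X_n)\}$ is a Poisson process with mean measure $dt\times P$, indexed in time order. For a target $Q$ with density ratio $r=dQ/dP$, define
$$\sigma(u)=\int_0^u\frac{d\eta}{\mathbb E_P[(r-\eta)_+]}\in[0,\infty],\qquad \varphi=\sigma\circ r .$$
GPRS accepts the first arrival $(\tilde T,\tilde X)$ with $\tilde T<\varphi(\tilde X)$.

**Known properties:** We use the following from Flamich (2023, Appendices A, B.1 and B.4). First, $\tilde X\sim Q$, and $\tilde T$ has the nonincreasing density
$$t\mapsto \mathbb P[\tilde T\ge t]\,P(\varphi>t).\tag{1}$$
Second, $\sigma^{-1}(t)\le t$ and $\mathbb P[\tilde T<t]=\mathbb E_P[\min\{r,\sigma^{-1}(t)\}]$. Consequently,
$$\varphi\ge r,\qquad \mathbb P[\tilde T<t]\le\sqrt t\;\mathbb E_P[\sqrt r].\tag{2}$$
Third,
$$\mathbb E[\tilde T]=\operatorname{ess\,sup} r,\qquad \mathbb E[\log_2(1+\tilde T)]\le D_{\rm KL}[Q\|P]+2\log_2e.\tag{3}$$

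A\* coding (Flamich et al., 2022) computes the Poisson functional representation of Li and El Gamal (2018). It accepts the arrival minimizing $T_n/r(X_n)$, and this minimum is $\mathrm{Exp}(1)$-distributed.

We also use the Mecke equation (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Xi$ with mean measure $\mu$ and any measurable $F\ge0$,
$$\mathbb E\sum_{p\in\Xi}F(p,\Xi\setminus\{p\})=\int\mathbb E[F(p,\Xi)]\,d\mu(p).$$

### 2.2 The Cost of Channel Simulation

**The projection channel:** Let $m$ be a power of two, and let $\mathbf x\sim P$. Alice observes
$$\mathbf y=(a,z),\qquad z=m\,a\cdot\mathbf x+\xi ,$$
where $\xi\sim\mathcal N(0,1)$, and $a,\mathbf x,\xi$ are independent. The direction $a$ is uniform either on $k$ pairwise non-parallel unit vectors $a_1,\dots,a_k$, or on the unit circle. In both cases $2^I=\sqrt{1+m^2}$. Writing $\zeta=z/\sqrt{1+m^2}\sim\mathcal N(0,1)$, the posterior is Gaussian with density ratio
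$$r_{\mathbf y}(x)=\sqrt{1+m^2}\,\exp\!\Big(\tfrac12\zeta^2-\tfrac12(z-m\,a\cdot x)^2\Big).\tag{4}$$
More generally, we call $Q$ a *ridge target along $a$* if $r(x)$ is a unimodal function of $a\cdot x$.

**Implementations:** The shared *seed* is an infinite array of independent fair bits, which may be read in any order. An *implementation* defines $\Pi$ as a measurable function of the seed, the same function for all inputs.

A *run* on input $\mathbf y$ consists of Alice's computation followed by Bob's. It starts with no knowledge of the seed, reads bits adaptively, and outputs the cell $\lfloor m\tilde X\rfloor\in\mathbb Z^2$ containing the accepted point. The *cost* is the expected number of bits read, averaged over the seed and $\mathbf y$.

Arithmetic, private coins, communication, and evaluations of $r$ and $\sigma$ are all free. A lower bound on the cost is therefore a lower bound on the runtime of any program that treats its random number generator as a source of independent bits.

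## 3 Searching in Many Directions

Our main result follows from Theorems 3.2 and 3.3 below; see Appendix A.5 for the remaining calculation.

**Theorem 3.1 (Cost of GPRS in $k$ Directions).** *Fix $k\ge2$ pairwise non-parallel directions. There are constants $c,C>0$ such that, for all large $m$, the least cost of implementing GPRS for the projection channel lies between*
$$c\,2^{(1/2-1/k)I}\qquad\text{and}\qquad C\,I^9\,2^{(1/2-1/k)I}.$$

### 3.1 Speeding up the search with labels

**Deriving the exponent (sketch, see Appendix A for details):** Consider about $n=g^2$ arrivals in a square. We want to list those in a strip of width $1/n$. If we divide the square into $g\times g$ bins, the strip crosses about $g$ of them, and opening them all costs about $\sqrt n$.

To save work, note that the position of an arrival inside its bin, at resolution $1/n$, carries $\log_2n$ bits. We split these bits into $k$ *labels* of equal length, such that the $j$th label is a function of $a_j\cdot x$. A strip perpendicular to $a_j$ then determines the $j$th label of every arrival in it.

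Since the labels are essentially independent, each can be generated in a separate structure, arranged so that its own direction can list the occurrences of a given value. The search opens only the bins whose label matches. There are about $\sqrt n\cdot n^{-1/k}$ of them.

We repeat this construction on the *epochs* $[t_\ell,t_{\ell+1})$, where $t_\ell=2^\ell-1$.

```
Algorithm 1: Labelled GPRS
Input: a ridge target along a_j, with graph φ = σ∘r
for ℓ = 0, 1, 2, ... do
    S ← {x : φ(x) > t_ℓ}                      // a strip
    using the j-th labels, list a set of candidates
        containing every arrival of epoch ℓ in S
    if some candidate (T, X) has T < φ(X) then
        return the earliest such candidate
```

The guarantee holds for all ridge targets simultaneously; see Appendix A for the proof.

**Theorem 3.2 (Expected Cost and Codelength).** *Fix $k\ge2$ pairwise non-parallel directions and put $\alpha=1/2-1/k$, or allow all directions and put $\alpha=1/2$. There are an implementation of $\Pi$ and a constant $C$ such that the following hold.*

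1. *For every ridge target along an allowed direction, the arrival accepted by GPRS can be identified with an expected number of reads at most*
$$C\,\mathbb E[\psi(\tilde T)],\qquad \psi(t)=(1+t)^\alpha\log_2^9(2+t).$$
*Each further binary digit of $\tilde X$ takes $\mathcal O(1)$ expected reads.*
2. *For every channel with marginal $P$ whose posteriors are such targets, the accepted arrival can be encoded in at most $I+\log_2(I+1)+C$ bits on average.*

### 3.2 Limits on every search

**Why the labels cannot be improved (sketch, see Appendix B for details):** There are about $m$ essentially different inputs per direction. Suppose each run reads $q$ bits. After a few heavily read bits are made public, two typical runs have overlap about $q^2/m$, where overlap means the expected number of common positions they would read on independent seeds.

We prove that $k$ such runs all output a given cell with probability at most about $(q/\sqrt m)^k$. However, GPRS makes the $k$ strips through a cell agree on it with probability about $1/m$, since one early arrival there is enough. Hence $q\gtrsim m^{1/2-1/k}$.

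**Theorem 3.3 (Lower Bound for $k$ Directions).** *Fix $k\ge3$ pairwise non-parallel directions. There is $c>0$ such that, for all large $m$ and every implementation of GPRS or A\* coding, the run on a random input $\mathbf y$ has probability at least $c$ of outputting the wrong cell or reading more than $c\,2^{(1/2-1/k)I}$ bits.*

With infinitely many directions, the acceptance rule no longer matters. An *exact selection sampler* is any rule, causal or not, that picks an index $N$ with $X_N\sim P_{\mathbf x\mid\mathbf y}$ given $\mathbf y$. Its runs output $\lfloor mX_N\rfloor$. This covers every i.i.d. codebook, as arrival times can be attached using spare seed bits.

**Theorem 3.4 (Lower Bound for All Selection Samplers).** *Let the direction be uniform on the circle. For every $\delta>0$ there is $\epsilon>0$ such that, for all large $m$, every implementation of an exact selection sampler with $\mathbb E[\log_2N]\le(1+\epsilon)I$ has cost at least $2^{(1/2-\delta)I}$.*

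GPRS satisfies $\mathbb E[\log_2N]\le I+2\log_2e$ (Flamich, 2023, Appendix B.4), and by Appendix A.5 it can be implemented for this channel at cost $\mathcal O(I^92^{I/2})$. Its exponent is therefore optimal in this class.

## 4 Related Work

**Runtime of channel simulation:** Agustsson and Theis (2020) rule out a general efficient algorithm assuming $\mathrm{RP}\ne\mathrm{NP}$, using targets of growing dimension. Goc and Flamich (2024) show that samplers which inspect proposals one at a time need $2^{D_\infty[Q\|P]}$ of them on average. Their model excludes branch-and-bound search. Our bounds need no hardness assumption, hold for Gaussians in dimension two, and allow any search.

On the algorithmic side, He et al. (2024) and Flamich (2025) study space partitioning beyond one dimension. Recent work sharpens one-shot codelengths (Flamich et al., 2026; Li, 2026). We know of no earlier result on the cost of searching a single process in several directions.

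**Local access to random objects:** Generating counts by recursive splitting is standard (Goldreich et al., 2010), and Granboulan and Pornin (2007) use it to access random permutations. Our Lemma A.1 combines this with the wavelet tree of Grossi et al. (2003), and we claim no novelty for it. Meng et al. (2023) give polylogarithmic algorithms for sums of Poisson variables over axis-parallel rectangles, which is close to our case $k=2$. The splitting of a position into labels for $k\ge3$ appears to be new.

**Lower bounds for sampling:** Revealing heavily read bits goes back to Impagliazzo and Rudich (1989). The form we use follows Beck et al. (2012) and Alekseev et al. (2026, Lemma 13). The latter prove a polylogarithmic lower bound for adaptively sampling permutations. Our polynomial bound comes from combining this step with Lemma B.1. The exponent $1/2$ also occurs in planar range searching (Chazelle, 1989), in a model where the points are given and stored.

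## 5 Discussion and Future Work

Branch-and-bound GPRS is fast because its process is generated to suit one family of searches. We determined how much of this advantage survives when the process must suit $k$ families.

Our upper bound counts seed reads, and we have not analyzed its arithmetic or optimized its polynomial factor. Our lower bounds concern independent proposals, so they leave room for fast protocols with dependent codebooks, such as dithered lattices. The natural next question is the exponent for $k$ projections in $\mathbb R^d$. There, two projections no longer locate a point, so pairwise overlaps are unlikely to give the answer.

## A Construction and Analysis of Labelled GPRS

Constants in this appendix depend only on the set of directions. We write $\bar\ell=\ell+1$.

### A.1 Variates and Searchable Lists

We call each discrete random variable of the construction a *variate*, and reserve an infinite stream of seed bits for it. It is drawn from that stream with its conditional law given the variates on which it depends.

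A discrete law of entropy $H$ can be sampled with at most $H+2$ fair bits on average (Knuth and Yao, 1976). A run remembers its variates, so each stream is untouched when first used. Every variate of epoch $\ell$ will have entropy $\mathcal O(\bar\ell)$, whatever values it is conditioned on. It therefore suffices to count variates and multiply by $\mathcal O(\bar\ell)$.

**Lemma A.1.** *Independent uniform words $w_1,\dots,w_n\in\{0,1\}^b$ can be generated so that any $w_i$ is found with $\mathcal O(b\log 2n)$ variates, and any set $\{i:w_i=w\}$, of size $s$, is listed with $\mathcal O((1+s)b\log 2n)$ variates. Each variate takes at most $n+1$ values.*

*Proof.* To generate a string of at most $n$ fair bits, draw its number of ones from the binomial law. Then recursively divide the ones between the two halves, using the hypergeometric law. One descent of this tree reads a given bit, counts the ones before a position, or finds the $i$th zero or one.

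Generate such a string $s_v$ for each binary word $v$ of length less than $b$. The string $s_\emptyset$ has length $n$, and the lengths of $s_{v0}$ and $s_{v1}$ are the numbers of zeros and ones in $s_v$. Interpret $s_v$ as listing, in order of $i$, the next letter of those $w_i$ that begin with $v$. At each level every word receives a fresh fair bit, so the law is correct.

To read $w_i$, follow its position down the $b$ levels by counting. To list the occurrences of $w$, descend along $w$ to learn their number, and trace each position back up. ∎

### A.2 Generating One Epoch

Different epochs are generated independently. Fix $\ell$ and finitely many directions.

**Tiles:** Divide $[-\bar\ell,\bar\ell)^2$ into $4\bar\ell^4$ square *tiles* of side $1/\bar\ell$. On the concentric square with three times the side of a tile, the log-density of $P$ varies by at most $12$.

The expected number of arrivals outside the tiles is at most $2^{\ell+1}e^{-\bar\ell^2/2}\le2$. We generate these directly, as a Poisson number of independent points, and call them the *outer bin*. Each tile is generated independently, as follows.

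**Addresses:** Rescale a tile $\Gamma$ to $[0,1)^2$, and let $\mu=2^\ell P(\Gamma)$. Let $h$ be the least positive integer with $4^{kh}\ge\mu$, and put $g=2^{kh}$. Then
$$\mu\le g^2\le4^k\max\{1,\mu\}\le 4^k2^\ell.\tag{5}$$
Divide the tile into $g^2$ square *bins* of side $1/g$. For $1\le i,j\le k$, define digits and labels by
$$d_{j,i}(x)=\lfloor g2^{ih}\,a_j\cdot x\rfloor \bmod 2^h,\qquad \Lambda_j(x)=\big(d_{j,j}(x),\,d_{j,j+1}(x)\big),$$
where $d_{k,k+1}$ means $d_{k,1}$. The label $\Lambda_j(x)$ is a function of $\lfloor g^2a_j\cdot x\rfloor$, and each level $i$ is recorded by two different directions.

The *address* of $x$ is its bin together with its $k$ labels. There are $4^{kh}=g^2$ addresses per bin.

**Lemma A.2.** *The points with a given address occupy area $\mathcal O(g^{-4})$.*

*Proof.* Put $s_i=2^{-ih}/g$. We show by induction that these points are covered by $C^i$ squares of side $s_i$. For $i=0$, use the bin.

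On a square of side $s_{i-1}$, the form $a_j\cdot x$ ranges over an interval of length at most $\sqrt2s_{i-1}$. Prescribing $d_{j,i}$ confines it to at most three intervals of length $s_i$. Two non-parallel forms are confined in this way. This leaves at most nine parallelograms of diameter $\mathcal O(s_i)$, which completes the induction. Finally, $s_k=g^{-2}$. ∎

**Tickets:** Let $\mu_A$ be the expected number of arrivals of the epoch with address $A$. By Lemma A.2, the density bound and (5), we have $\mu_A\le\nu g^{-2}$ for a constant $\nu\ge2$.

Give each bin an independent $\mathrm{Poisson}(\nu)$ number of *tickets*, and give each ticket $k$ independent uniform labels. The numbers of tickets with the various addresses are then independent $\mathrm{Poisson}(\nu g^{-2})$ variables.

A ticket with address $A$ becomes an arrival with probability $\mu_Ag^2/\nu$. Its time is then uniform on the epoch, and its position has law $P$ conditioned on $A$. By thinning and marking, the arrivals have exactly the required law.

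**Storing the tickets:** We first draw the largest ticket count $B$ in the tile, together with the first bin attaining it in some fixed order. Given these, the remaining counts are independent Poisson variables, conditioned to be less than $B$ before that bin and at most $B$ after it. Since $\mathbb E[e^B]\le g^2e^{\nu(e-1)}$, we have $\mathbb E[B]=\mathcal O(\bar\ell)$.

Each bin has *slots* $1,2,\dots$, and its tickets fill the first ones. For each $j$, group the bins into *bands* according to $\lfloor g\,a_j\cdot(\text{bin centre})\rfloor$. A band has $\mathcal O(g)$ bins. For each $j$, band and slot number, generate the $j$th labels along the band by Lemma A.1. Labels in empty slots are ignored. All labels are thus independent and uniform, and independent of the counts.

Finally, an arrival is revealed progressively. We draw the integer parts of $((T-t_\ell)/2^\ell,X)$, and then one binary digit of each of the three coordinates at a time.

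### A.3 The Expected Cost

Let the target be a ridge along $a_j$. Every arrival of epoch $\ell$ under the graph lies in the strip $S_\ell=\{\varphi>t_\ell\}$.

**One thin strip:** Fix a tile and an integer $f$. The arrivals with $\lfloor g^2a_j\cdot x\rfloor=f$ have a known $j$th label and lie in at most three bands. We list the occurrences of that label in these bands, for slots $1,\dots,B$. Given $B$, their expected number is
$$\mathcal O(Bg/4^h)=\mathcal O(Bg^{1-2/k})=\mathcal O(B2^{\alpha\ell}).$$
For each occurrence we look up the count of its bin, its other labels, and whether it becomes an arrival. This takes $\mathcal O(\bar\ell^32^{\alpha\ell})$ variates in expectation altogether.

**The whole strip:** Let $w\le\sqrt2$ be the length of the range of $a_j\cdot x$ over $S_\ell\cap\Gamma$, in rescaled units. We need at most $2+g^2w$ values of $f$.

Every line meeting $\Gamma$ crosses the tripled tile in a chord of length at least $2$. Hence $P(S_\ell)\ge c\,wP(\Gamma)$, and (5) gives
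$$2+g^2w=\mathcal O\big(1+2^\ell P(S_\ell)\big).$$
Summing over tiles and including the outer bin, we list the candidates with
$$\mathcal O\Big(\beta_\ell\big(1+2^\ell P(S_\ell)\big)\Big)\text{ expected reads},\qquad \beta_\ell=\bar\ell^{\,8}2^{\alpha\ell}.\tag{6}$$

When all directions are allowed, use the construction for the two coordinate axes and open every bin that meets $S_\ell$. There are $\mathcal O(g+g^2w)$ such bins per tile, so (6) holds with $\alpha=1/2$.

**Testing the candidates:** Let $b^*$ be the number of digits that settles the acceptance test for every arrival of the epoch and separates their times. Let $\Phi$ be the standard Gaussian distribution function, and let $a$ be the direction of the target.

For a single arrival, $((T-t_\ell)/2^\ell,\Phi(a\cdot X))$ is uniform on the unit square, and $b$ digits determine both coordinates to within $2^{-b}$. By unimodality, the acceptance region in this square is delimited by two monotone curves. The test is therefore unsettled with probability $\mathcal O(2^{-b})$. Two times share $b$ digits with probability $2^{-b}$. A union bound gives
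$$\mathbb P[b^*>b]=\mathcal O(4^\ell2^{-b}).$$

If there are $K$ candidates among the $M$ arrivals of the epoch, then $Kb^*\le4\ell K+M(b^*-4\ell)_+$. The last term has expectation $\mathcal O(1)$ by Cauchy–Schwarz. Testing thus fits within (6).

**Summing over epochs:** Let $L$ be the epoch containing $\tilde T$, so that $2^L\le1+\tilde T$. The event $\{L\ge\ell\}$ is independent of epoch $\ell$. Since the density (1) is nonincreasing,
$$2^\ell\,\mathbb P[L\ge\ell]\,P(S_\ell)\le2\,\mathbb P[L=\ell-1]\qquad(\ell\ge1).$$
By (6), the total cost is at most a constant times
$$\mathbb E[(L+1)\beta_L]+1+2\,\mathbb E[\beta_{L+1}]=\mathcal O\big(\mathbb E[\psi(\tilde T)]\big).$$
Each further digit is a variate with at most eight values. This proves part 1 of Theorem 3.2.

### A.4 The Codelength

Number the bins of epochs $0,1,2,\dots$ consecutively. Alice sends the number $J$ of the accepted bin and the accepted slot. From these, Bob can draw the labels and digits of the arrival.

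By (5), epoch $\ell$ has $\mathcal O(\bar\ell^4+2^\ell)=\mathcal O(2^\ell)$ bins. Hence $J=\mathcal O(1+\tilde T)$, and (3) gives $\mathbb E[\log_2J]\le I+\mathcal O(1)$. The zeta code encodes a positive integer with $\mathbb E[\log_2J]\le s$ in $s+\log_2(s+1)+\mathcal O(1)$ expected bits (Li and El Gamal, 2018).

By the Mecke equation, conditionally on the accepted ticket, the other tickets form the original Poisson process with the earlier arrivals under the graph removed. The accepted bin therefore holds at most $1+\nu$ tickets on average, and sending the slot in unary takes $\mathcal O(1)$ expected bits. This proves part 2. ∎

### A.5 The Projection Channel

We have $\psi(st)\le C\psi(s)\psi(t)$ and $\psi(s)\le C(1+s)^{3/4}$. By (3) and (4), $\mathbb E[\tilde T\mid\mathbf y]\le\sqrt2\,m\,e^{\zeta^2/2}$. Jensen's inequality gives
$$\mathbb E[\psi(\tilde T)]\le C\psi(m)\,\mathbb E\Big[\big(1+\sqrt2e^{\zeta^2/2}\big)^{3/4}\Big]=\mathcal O(\psi(m)).$$
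Outputting the cell takes at most $\log_2m$ further digits. The cost is therefore $\mathcal O(I^92^{\alpha I})$.

This is the upper bound of Theorem 3.1. Its lower bound is trivial for $k=2$ and follows from Theorem 3.3 for $k\ge3$.

## B Analysis of Arbitrary Implementations

A run cut off after $q$ reads is a finite decision tree on the seed. Private coins are handled by conditioning on them, which does not change the joint law of the seed and $\Pi$.

### B.1 Agreement Between Decision Trees

For a tree $i$, let $\pi_i(b)$ be the probability that it reads the bit at position $b$. Write $\langle\pi_i,\pi_j\rangle=\sum_b\pi_i(b)\pi_j(b)$.

**Lemma B.1.** *Consider $k$ finite decision trees on the same fair bits, and let $G_i$ be an event determined by the leaf reached by tree $i$. If $\theta>0$, $\mathbb P[G_i]\le\theta$ for all $i$, and $\langle\pi_i,\pi_j\rangle\le\theta^2$ for all $i\ne j$, then*
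$$\mathbb P[G_1\cap\dots\cap G_k]\le(k\theta)^k.$$

*Proof.* Halt tree $i$ just before any read that would make $\sum_{b\text{ read}}\pi_j(b)$ exceed $\theta$ for some $j>i$. Let $G_i'\supseteq G_i$ be the event that the tree is halted or $G_i$ occurs. This event is determined by the shortened run.

Over the full run, the sum has mean $\langle\pi_i,\pi_j\rangle\le\theta^2$. Markov's inequality therefore gives
$$\mathbb P[G_i']\le(1+k-i)\theta.$$

Now condition on the shortened runs of trees $1,\dots,i-1$. This fixes a set $F$ of bits with $\sum_{b\in F}\pi_i(b)\le(i-1)\theta$, and leaves the other bits uniform. We can realize the conditional law by overwriting a uniform seed on $F$. Doing so changes the shortened run of tree $i$ only if that run read a bit of $F$ on the original seed. This has probability at most $(i-1)\theta$.

The conditional probability of $G_i'$ is thus at most $k\theta$. Multiplying over $i$ proves the lemma. ∎

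**Lemma B.2.** *Consider $n$ decision trees of depth at most $q$, where $q\ge1$, and a finite set $\mathcal E$ of cells. Each tree outputs at most one cell. Each cell is assigned $k$ distinct trees, and any two trees are assigned to at most $\kappa\ge1$ common cells.*

*Let $(Y_e)_{e\in\mathcal E}$ be mutually independent Bernoulli variables with means at most $p>0$, which may depend arbitrarily on the seed. Let $W$ count the cells $e$ with $Y_e=1$ that are output by all $k$ of their trees. Then, for every $\lambda\ge1$,*
$$\mathbb E[W]\le\frac{3n}{\lambda}+|\mathcal E|\big(k\lambda q\sqrt{2\kappa p}\big)^k.$$

*Proof.* **Revealing heavily read bits:** The *load* of an unrevealed bit is the expected number of trees that read it, given the bits revealed so far. While some load exceeds $\lambda q$, reveal the first such bit. This terminates because the trees are finite. Let $\rho$ be the final partial assignment, and $|\rho|$ its length.

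Each step reveals a new bit with more than $\lambda q$ readers in conditional expectation. There are at most $nq$ reads in total. Summing over the steps gives
$$\mathbb E|\rho|\le n/\lambda.\tag{7}$$

**Good cells:** Condition on $\rho$, and define the $\pi_i$ on the unrevealed bits, which are still uniform. Writing $i\in e$ when tree $i$ is assigned to $e$, put
$$s_e=\sum_{i\in e}\mathbb P[i\text{ outputs }e\mid\rho]+\sum_{i,j\in e,\ i\ne j}\langle\pi_i,\pi_j\rangle .$$
All loads are now at most $\lambda q$, so
$$\sum_es_e\le n+\kappa\sum_i\sum_b\pi_i(b)\sum_j\pi_j(b)\le2\kappa\lambda nq^2 .$$
Set $\theta^2=2\kappa p\lambda^2q^2$, and let $\mathcal B(\rho)=\{e:s_e>\theta^2\}$. Then $|\mathcal B(\rho)|\le n/(\lambda p)$.

Lemma B.1 applies to every cell outside $\mathcal B(\rho)$, since $\min\{1,\theta^2\}\le\theta$. These cells contribute at most $|\mathcal E|(k\theta)^k$ to $\mathbb E[W]$.

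**Bad cells:** Let $Z=\sum_{e\in\mathcal B(\rho)}Y_e$. The possible values $\rho'$ of $\rho$ are the leaves of a decision tree, so $\sum_{\rho'}2^{-|\rho'|}=1$. Applying independence to each *fixed* set $\mathcal B(\rho')$,
$$\mathbb E\big[2^{Z-|\rho|}\big]\le\sum_{\rho'}2^{-|\rho'|}\,\mathbb E\Big[2^{\sum_{e\in\mathcal B(\rho')}Y_e}\Big]\le(1+p)^{n/(\lambda p)}\le \exp(n/\lambda).$$
Jensen's inequality and (7) give $\mathbb E[Z]\le(1+1/\ln2)\,n/\lambda\le3n/\lambda$. ∎

### B.2 Agreement Between Runs

Fix a positive integer $R$ and a number $\tau>0$. The cells are the points $e\in\mathbb Z^2\cap[-Rm,Rm)^2$, identified with the squares $(e+[0,1)^2)/m$.

Call $e$ *marked*, and put $Y_e=1$, if its square contains an arrival before time $\tau m$. The $Y_e$ are independent, with means at most $\tau/m$. Say that an input *hits* $e$ if its run outputs $e$ after at most $q$ reads.

Given unit vectors $a_1,\dots,a_k$ and real offsets $o_1,\dots,o_k$, define the inputs
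$$y_j(e)=\big(a_j,\ \lfloor a_j\cdot e\rfloor+o_j\big).$$
Let $W$ count the marked cells $e$ that are hit by all of $y_1(e),\dots,y_k(e)$.

**Lemma B.3.** *There is $C=C(k,R)$ such that $W\le Cm$ always. If $|\det(a_i,a_j)|\ge\gamma$ for all $i\neq j$, then for $\lambda,q\ge1$,*
$$\mathbb E[W]\le\frac{Cm}{\lambda}+Cm^2\Big(\lambda q\sqrt{\frac{\tau}{\gamma m}}\Big)^k.$$

*Proof.* Take one tree for each pair $(j,\lfloor a_j\cdot e\rfloor)$ that occurs. There are at most $5kRm$ trees, which also bounds $W$.

Two trees with the same $j$ have no common cell. For different $j$, the common cells are lattice points in the intersection of two strips of width one. This intersection fits in a $1\times2/\gamma$ rectangle, so we may take $\kappa=\mathcal O(1/\gamma)$. Now apply Lemma B.2. ∎

### B.3 Proof of Theorem 3.3

Take $R=1$, $\tau=(10k)^{-2}$, and all offsets equal to some $o\in[0,1)$.

**The correct outputs often agree:** Let $y=(a_j,z)=y_j(e)$, and let $x$ lie in the square of $e$. Then $|z-m\,a_j\cdot x|\le1+\sqrt2$. Also $|z|\le\sqrt2m+1$, so $\zeta^2\le3$. From (4),
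$$r_y(x)\ge m\exp(-3),\qquad \mathbb E_P[\sqrt{r_y}]\le(1+m^2)^{1/4}\exp(3/4)\frac{\sqrt2}{m}\le\frac4{\sqrt m}.$$

Add a point $(t,x)$ with $t<\tau m$ to $\Pi$. By (2), it lies under the graph of the target. GPRS fails to accept it only if the original process has $\tilde T<\tau m$. By (2) again, this has probability at most $4\sqrt\tau\le1/(2k)$. A\* coding fails to accept it with probability at most $t/r_y(x)\le\tau\exp(3)\le1/(2k)$.

In either case, all $k$ targets accept the added point with probability at least $1/2$. Let $W^*$ count the marked cells that are the correct output for all $k$ of their inputs. The Mecke equation gives
$$\mathbb E[W^*]\ge\tfrac12\,\tau m\,P\big([-1,1)^2\big)\ge\tau m/5 .$$

**Short runs rarely agree:** In Lemma B.3, choose $\lambda$ to be a large constant, and then $q=c_0m^{1/2-1/k}$ with $c_0$ small. For large $m$ we have $q\ge1$ and $\mathbb E[W]\le\tau m/10$.

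Say that a run *fails* if it is wrong or reads more than $q$ bits. Every cell counted by $W^*$ but not by $W$ has a failing input, and each input has only one correct cell. So the expected number of distinct failing inputs $y_j(e)$ is at least $\tau m/10$. Integrating over $o\in[0,1)$,
$$\sum_{j=1}^k\int_{\{z:\ \zeta^2\le3\}}\mathbb P[\text{the run on }(a_j,z)\text{ fails}]\,dz\ge\frac{\tau m}{10}.$$
On this range, the density of $z$ is at least a constant times $1/m$. The run on a random input therefore fails with probability bounded away from zero. Since $2^I\le\sqrt2m$, the theorem follows. ∎

### B.4 Proof of Theorem 3.4

We may assume $\delta<1/2$. Fix an integer $k>3/\delta$, and set $\epsilon=\delta/(15k)$. Constants below depend only on $\delta$. Put
$$\tau=2m^{3\epsilon},\qquad q=\max\{1,\ 8\cdot\mathrm{cost}/\epsilon\},$$
where we may assume that the cost is finite.

**Many inputs hit a marked cell:** For large $m$, we have $\mathbb E[\log_2N]\le(1+2\epsilon)\log_2m$. Markov's inequality gives $\mathbb P[N\le m^{1+3\epsilon}]\ge\epsilon/2$. Write $e=\lfloor mX_N\rfloor$. For a sufficiently large constant $R$ and all large $m$, each of the following events has probability at most $\epsilon/8$:

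- Fewer than $m^{1+3\epsilon}$ arrivals precede time $\tau m$.
- The run reads more than $q$ bits.
- Either $X_N\notin[-R,R)^2$ or $|z-\lfloor a\cdot e\rfloor|>R$.

For the last event we use that $(X_N,\mathbf y)$ has the law of $(\mathbf x,\mathbf y)$. Hence, with probability at least $\epsilon/8$, the input hits a marked cell with an offset in $[-R,R]$.

**The hits must collide:** With the seed and private coins fixed, let $F_e$ be the probability that $(a,\lfloor a\cdot e\rfloor+o)$ hits $e$, for a uniform direction $a$ and an independent uniform $o\in[-R,R]$. The density of $z$ is at most $1/m$, so
$$\mathbb E\sum_eY_eF_e\ge\frac{\epsilon m}{16R},\qquad\text{while}\qquad\mathbb E\sum_eY_e\le\tau m .$$
By Hölder's inequality,
$$\mathbb E\sum_eY_eF_e^k\ge c\,m\,\tau^{1-k}.\tag{8}$$

The left side of (8) equals $\mathbb E[W]$ when the pairs $(a_j,o_j)$ are drawn independently and uniformly. The probability that some $|\det(a_i,a_j)|$ with $i\ne j$ is below $1/\lambda$ is at most $k^2/\lambda$. On that event we use $W\le Cm$. Otherwise we use Lemma B.3 with $\gamma=1/\lambda$. This gives
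$$c\,m\,\tau^{1-k}\le\frac{Cm}\lambda+Cm^2\Big(\lambda^{3/2}q\sqrt{\tau/m}\Big)^k .$$

Take $\lambda$ to be a large constant times $\tau^{k-1}$, so that the first term on the right is at most half the left side. Rearranging,
$$q\ge c'\,m^{1/2-1/k}\,\tau^{-3k/2}\ge c''\,m^{1/2-1/k-5k\epsilon}\ge c''\,m^{1/2-2\delta/3}.$$
For large $m$ this exceeds $1$, so the cost equals $\epsilon q/8$ and is at least $2^{(1/2-\delta)I}$. ∎
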